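# Minimization of SONET ADMs in rings with many lightpaths per vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *arc version* and the *chord version* of ADM minimization, on a ring with $n$ vertices and $m$ lightpaths. The best published approximation ratios are $\frac{47}{34}+\varepsilon$ and $\frac75+\varepsilon$, respectively. We give one deterministic polynomial time algorithm for both versions whose cost is at most $\frac87\mathrm{OPT}+O(n)$, and whose ratio is $\frac87$ whenever $m\ge Cn$, for a large constant $C$. The algorithm also handles a limit on the number of wavelengths. If $m\ge C_\varepsilon n$ and $W$ wavelengths suffice, it uses $(1+\varepsilon)W+O(n\log n)$ wavelengths, and its cost is at most $\frac87$ times that of the best solution with $W$ wavelengths. A second algorithm shows that, up to $O(n\log n)$ ADMs and wavelengths, the only loss is one ADM for each closed cycle of the optimal solution. Unless P = NP, these additive terms cannot be lowered to $n^{1-\delta}$, and neither version has an approximation scheme even for $m\ge n^{2-\delta}$.

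## 1 Introduction

In a SONET/WDM ring, every lightpath receives a route and a wavelength, and it needs an add-drop multiplexer (ADM) of that wavelength at each of its ends. Two lightpaths of one wavelength which meet at a vertex share an ADM there. The ADMs account for most of the cost of the network, while the fiber limits the number of wavelengths. It has been known since the work of Gerstel, Lin and Sasaki [14] that the two resources cannot always be minimized together.

The formal definitions are as follows. The ring has vertices $0,1,\dots,n-1$ in clockwise order, and the arc $(u,v)$ is the clockwise path from $u$ to $v$. The input is a multiset $E$ of $m$ *requests*.

**The arc version.** Each request is an arc, which is also its only *route*. A solution partitions the requests into *wavelengths*, so that no two routes of one wavelength share a link. The cost of a wavelength is the number of distinct endpoints of its routes, and the total cost is to be minimized.

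This version is NP-hard [18] and APX-hard [2]. Călinescu and Wan [7] obtained the ratio $\frac32$. It was lowered to $\frac{10}{7}+\varepsilon$ by Shalom and Zaks [21], to $\frac{98}{69}$ by Epstein and Levin [9], and to $\frac{47}{34}+\varepsilon\approx1.382$ by Epstein, Levin and Menahem [10].

**The chord version.** Each request is a pair $\{u,v\}$, and the solution also chooses one of the routes $(u,v)$ and $(v,u)$ for it. The successive ratios for this version are $\frac32$ [7], $\frac{10}{7}$ [8] and $\frac75+\varepsilon$ [10]. The last of these papers asks whether local search can help here, as it does for arcs.

**The wavelength budget.** The guarantees above place no limit on the number of wavelengths. Call $W$ *admissible* if some solution has at most $W$ wavelengths, and let $\mathrm{OPT}(W)$ be the least cost of such a solution. The usual optimum is $\mathrm{OPT}=\mathrm{OPT}(m)$. Deciding admissibility is NP-complete [13]. For the number of wavelengths alone, Kumar [17] gave randomized algorithms with asymptotic ratios $1+\frac1e$ for arcs and $\frac32+\frac1{2e}$ for chords. Our algorithms receive an admissible $W$, but not a solution which attains it.

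**Our results.** In Section 2 we treat the two versions together. Our first algorithm uses $W+O(n\log n)$ wavelengths and has cost at most $\mathrm{OPT}(W)+CY+O(n\log n)$, where $CY$ is the number of wavelengths of the optimal solution whose routes cover the whole ring (Theorem 3). Thus, when traffic is heavy, routing and wavelength assignment can be done almost optimally, and the difficulty lies only in closing cycles.

We then close cycles by local search. If $m\ge C_\varepsilon n$, we obtain cost at most $\frac87\mathrm{OPT}(W)\approx1.143\,\mathrm{OPT}(W)$ with $(1+\varepsilon)W+O(n\log n)$ wavelengths (Theorem 8). Without a budget, the cost is at most $\frac87\mathrm{OPT}+O(n)$ on every input (Corollary 9). This answers the question of [10] positively for inputs with sufficiently many requests per vertex. For sparser inputs we do not improve the earlier ratios. The constants in the local search are very large, and it is not meant to be practical.

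In Section 3 we show that dense inputs remain APX-hard, up to $m\ge n^{2-\delta}$, and that the additive terms of the first algorithm cannot be lowered to $n^{1-\delta}$ unless P = NP.

The final step in [10] cuts Eulerian tours greedily, and may pay two ADMs for each turn around the ring. We instead label every request with the distance that its wavelength may still travel. Feasibility then becomes a one-dimensional dominance condition at each vertex, which can be rounded by the grouping method of Karmarkar and Karp [16]. The preprocessing in [10,21] packs cycles by the local search of Hurkens and Schrijver [15], without regard to the requests left behind. In our search, the value of a cycle is given by the dual prices of those remaining requests, and a tax on its size lets us handle all sizes at once. Local search for weighted set packing was studied by Arkin and Hassin [3], and Berman [6] guided it by modified weights. Our analysis unfolds a recursion into a tree, as is done for message passing algorithms [4].

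## 2 Algorithms for both versions

### 2.1 Preliminaries

The length of an arc is $\ell(u,v)=(v-u)\bmod n$. A *cycle* is a set of requests with routes that form a closed walk of length exactly $n$. It is *short* if it has at most seven requests. For a family $A$ of cycles, $E(A)$ denotes the set of their requests. A wavelength which is not a cycle splits into maximal open walks, called *chains*. The cost of a solution is $m$ plus its number of chains.

Fix an admissible $W\le m$ and an optimal solution for this budget. Let it have $CH$ chains and $CY$ cycles. Then $\mathrm{OPT}(W)=m+CH$, $CY\le W$ and $CH+CY\le m$.

**Plans.** A *step* is an arc $(u,v)$ together with an integer $b$, where $\ell(u,v)\le b\le n$. It *departs* from $u$ with *credit* $b$ and *arrives* at $v$ with credit $b-\ell(u,v)$. A *start* at $v$ arrives at $v$ with credit $n$, and has no departure.

There are $2m$ *items*, namely the requests and $m$ additional *slots*. The *options* of a request are the steps along its routes. The options of a slot are all starts, all steps (in a slot they are called *bridges*), and the empty option.

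A *plan* $\Pi$ consists of a family $A$ of request-disjoint short cycles, and one option for every item outside $E(A)$. Its vector $z(\Pi)=(s,c,w)$ is defined as follows.

- For a vertex $v$ and $1\le b\le n$, $s_{v,b}$ is the number of arrivals at $v$ with credit at least $b$, minus the number of departures from $v$ with credit at least $b$.
- $c$ is the number of nonempty slots.
- $w$ is $|A|$ plus the number of starts.

Thus each option $\omega$ contributes a fixed vector $z(\omega)$, and each cycle of $A$ contributes $(0,0,1)$. We put

$$\|s\|=\sum_v\max_b|s_{v,b}|,\qquad \mathrm{sh}(s)=\sum_v\max\Big\{0,\max_b(-s_{v,b})\Big\}.$$

The *shortage* $\mathrm{sh}$ is convex, and $|\mathrm{sh}(s)-\mathrm{sh}(s')|\le\|s-s'\|$.

**Lemma 1** *A plan can be converted in polynomial time into a solution with at most $w+\mathrm{sh}(s)$ wavelengths and cost at most $m+c+\mathrm{sh}(s)$.*

**Proof.** Add $\mathrm{sh}(s)$ further starts so that $s\ge0$. At each vertex, sort the arrivals and the departures by decreasing credit, and match the $i$th departure to the $i$th arrival. Since $s\ge0$, that arrival exists and has at least the credit of the departure.

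Every step now has its own predecessor, and credits strictly decrease along steps. Hence the steps and starts split into sequences, each beginning with a start. A sequence is a clockwise walk of length at most $n$, so its requests fit on one wavelength. Each of their endpoints is the arrival vertex of a member of the sequence, so the cost of this wavelength is at most the number of members. Finally, each cycle of $A$ gets its own wavelength, whose cost is its number of requests. ■

**Lemma 2** *For every family $O$ of short cycles of the optimal solution, there is a plan with $A=O$, $s\ge0$, $w\le W$ and $c=CH+CY-|O|$.*

**Proof.** Consider a wavelength outside $O$. Place a start at the first vertex of one of its chains, or at any of its endpoints if it is a cycle. Follow its routes clockwise with the resulting credits, and use a bridge to get from each chain to the next one. This takes one slot for a cycle, and $j$ slots for a wavelength with $j$ chains. Every departure is preceded by its own arrival at the same vertex with the same credit, so $s\ge0$. ■

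### 2.2 Algorithm ROUND

This algorithm builds a plan with $A=\emptyset$. A *fractional plan* gives nonnegative weights of sum 1 to the options of each item, and its vector is defined by linearity. An item is *open* if at least two of its options have positive weight.

1. Find a basic optimal solution of the linear program which minimizes $c$ over fractional plans with $s\ge0$ and $w\le W$.
2. While there are more than $12n$ open items, repeat the following on the positive-weight options of the open items, keeping all other weights fixed. For each vertex, list the options which arrive there by decreasing arrival credit. Cut the list into consecutive blocks of weight in $[4,5)$, where the last block may be lighter. Do the same for departures. Move to a vertex of the polytope of nonnegative weights which preserve the sum of each item, the weight of each block, and the values $c$ and $w$.
3. Choose any option for each item that is still open, and apply Lemma 1.

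Let $D=n\log\big(2+\min\{m/n,\,n\}\big)$, and note that $D=O(n\log n)$.

**Theorem 3** *In both versions, for every admissible $W$, Algorithm ROUND runs in polynomial time and returns a solution with at most $W+O(D)$ wavelengths and cost at most $\mathrm{OPT}(W)+CY+O(D)$.*

**Proof.** By Lemma 2 with $O=\emptyset$, the linear program has value at most $CH+CY$. It has $n^2+1$ constraints besides those of the items, so at most $\min\{2m,n^2+1\}$ items are open after step 1.

Consider an iteration of step 2 with $k>12n$ open items. The lists have total weight at most $2k$, so there are at most $k/2+2n$ blocks. A vertex of the polytope therefore has at most $k+(k/2+2n+2)$ positive weights. Each of the $k$ items has at least one of them, and an open item has at least two. So at most $k/2+2n+2\le 3k/4$ items remain open, and there are $O(D/n)$ iterations.

The options of a list whose credit is at least $b$ consist of some whole blocks and a part of one more block. The weight of that part lies in $[0,5)$ both before and after the iteration. Hence an iteration changes $s$ by a vector of norm at most $10n$. In step 3, each open item changes $s$ by norm at most 4, and changes $c$ and $w$ by at most 1.

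The final plan thus has $\mathrm{sh}(s)=O(D)$, $c\le CH+CY+12n$ and $w\le W+12n$, and Lemma 1 gives both bounds. Each iteration multiplies the common denominator of the weights by a determinant of a 0–1 matrix, so all numbers keep polynomial size. ■

In particular, if the requests admit no cycle of fewer than $r$ requests, the cost is at most $(1+\frac1r)\mathrm{OPT}(W)+O(D)$. Moreover, trying all values of $W$ approximates the minimum number of wavelengths within an additive $O(n\log n)$.

### 2.3 A packing lemma

From now on let $\lambda=\frac5{36}$. A *packing* is a family of pairwise disjoint nonempty sets. Given two packings $A$ and $O$, we use the bipartite graph between them in which intersecting sets are adjacent, and write $N(\cdot)$ for neighborhoods. A set which occurs in both packings gives two vertices. The weight of a family is the sum of the weights of its members.

**Lemma 4** *Let $A$ and $O$ be packings of sets of size at most 7, and let $R$ be a positive integer. Let $u$ be a weight function, nonnegative on $A$, with $u(S)\le1-\lambda|S|$ for every set $S$ of either packing. Assume that $u(X)\le u(N(X))$ for all $X\subseteq O$ with $|X|\le36^R$. Then*

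$$u(O)\le\sum_{a\in A}\big(u(a)+\lambda|a|\big)+\frac1R\sum_{o\in O}|o|.$$

**Proof.** For each edge $oa$ let $p^0_{oa}=0$, and define

$$p^{r+1}_{oa}=\max\Big\{0,\ u(o)-\sum_{a'\in N(o)\setminus\{a\}}\Big(u(a')-\sum_{o'\in N(a')\setminus\{o\}}p^r_{o'a'}\Big)\Big\}.$$

By induction, these numbers are nondecreasing in $r$. We first show that

$$\sum_{o\in N(a)}p^r_{oa}\le u(a)\qquad\text{for all } a\in A \text{ and } r\le R.\tag{1}$$

Unfold the recursion on the left side, omitting every term $p$ which equals zero. This gives a tree rooted at $a$, whose nodes are labeled by sets. It has at most $7(1+36+\dots+36^{r-1})\le36^r$ nodes with labels in $O$.

Let $\mu(S)$ count the nodes labeled $S$. The left side of (1) minus its right side is $\sum_{o\in O}\mu(o)u(o)-\sum_{a'\in A}\mu(a')u(a')$. If $a'\in N(o)$, then every node labeled $o$ has a tree neighbor labeled $a'$, while a node labeled $a'$ has at most one neighbor labeled $o$. Hence $\mu(a')\ge\mu(o)$. Writing $X_j=\{o:\mu(o)\ge j\}$, we obtain

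$$\sum_{o}\mu(o)u(o)=\sum_{j\ge1}u(X_j)\le\sum_{j\ge1}u(N(X_j))\le\sum_{a'}\mu(a')u(a'),$$

which proves (1).

By (1), we have $p^r_{oa}\le1$ for $r\le R$. There are at most $\sum_o|o|$ edges, so we can fix $r<R$ such that

$$\sum_{oa}\big(p^{r+1}_{oa}-p^r_{oa}\big)\le\frac1R\sum_o|o|.\tag{2}$$

Let $\sigma_a=u(a)-\sum_{o\in N(a)}p^r_{oa}$, so that $0\le\sigma_a\le1-\lambda|a|$. A set $o$ without neighbors has $u(o)\le0$, and we ignore it. For a set $o$ with $d\ge1$ neighbors, let $a(o)$ be a neighbor with the largest $\sigma_a$, let $\bar\sigma$ be the average of $\sigma_a$ over $N(o)$, and put

$$\rho_o=u(o)-p^{r+1}_{o\,a(o)}-\sum_{a\in N(o)\setminus\{a(o)\}}p^r_{oa}.$$

The recursion and the bound on $u(o)$ give

$$\rho_o\le\sum_{a\in N(o)\setminus\{a(o)\}}\sigma_a\le(d-1)\bar\sigma,\qquad \rho_o\le1-\lambda d.\tag{3}$$

By (2),

$$u(O)\le\sum_o\rho_o+u(A)-\sum_a\sigma_a+\frac1R\sum_o|o|.$$

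It therefore suffices to prove that $\sum_o\rho_o\le\sum_a(\sigma_a+\lambda|a|)$.

Each $a$ has at most $|a|$ neighbors, and we let it send $\lambda+\sigma_a/|a|$ to each of them. Since $\lambda|a|\le1-\sigma_a$, this amount is at least $\lambda/(1-\sigma_a)$. By convexity, $o$ receives at least $\lambda d/(1-\bar\sigma)$. We show that this covers $\rho=\rho_o$. We may assume that $\rho>0$, and then $d\ge2$. By (3), it is enough to check that $\rho\big(1-\frac{\rho}{d-1}\big)\le\lambda d$.

- If $d=2$, the left side is at most $\frac14<2\lambda$.
- If $d=3$, then $\rho\le\frac7{12}$, and the left side is at most $\frac7{12}\cdot\frac{17}{24}=\frac{119}{288}<\frac{120}{288}=3\lambda$.
- If $d\ge4$, then $\rho\le1-4\lambda<4\lambda$. ■

### 2.4 Algorithm SWAP

**Notations.** Fix $0<\varepsilon\le1$ and let $\Lambda=\lceil2/\varepsilon\rceil$. The algorithm is run for every guess of $CH$ in $\{0,\dots,m\}$, and we analyze the correct guess. For $z=(s,c,w)$ define

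$$\Psi(z)=\max\big\{c-CH+\mathrm{sh}(s),\ \Lambda\,(w-W+\mathrm{sh}(s))\big\}.$$

By Lemma 1, a plan with vector $z$ yields a solution of cost at most $\mathrm{OPT}(W)+\Psi(z)$ with at most $W+\Psi(z)/\Lambda$ wavelengths. Our goal is to reach $\Psi\le m/7$. The search is guided by the *potential*

$$\Phi(\Pi)=\Psi(z(\Pi))+\lambda|E(A)|,$$

which charges a tax of $\lambda$ for every request used in a cycle.

A *price vector* is a vector $g=((g_{v,b}),g_c,g_w)$ such that

$$g_{v,b}\le0,\qquad g_c,g_w\ge0,\qquad g_c+g_w/\Lambda=1,\qquad \sum_b|g_{v,b}|\le g_c+g_w\ \text{ for every } v.$$

The price vectors form a polytope. With $z_0=(0,CH,W)$ we have

$$\Psi(z)=\max_g\ g\cdot(z-z_0).\tag{4}$$

Indeed, for fixed $g_c$ and $g_w$, the maximum over the other coordinates is $g_c(c-CH)+g_w(w-W)+(g_c+g_w)\mathrm{sh}(s)$.

**Building blocks of the algorithm.** Let $t=7\cdot36^{1000}$ and $T=14t$. There are two kinds of *moves* from a plan $\Pi$.

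- Change the option of one item outside $E(A)$. This move *touches* that item.
- Remove a subfamily $Y\subseteq A$ and insert a family $X$ of short cycles, so that the cycles remain request-disjoint, and choose options for the requests of $E(Y)\setminus E(X)$. Here $|X|,|Y|\le t$, and $X$ and $Y$ are not both empty. This move touches $E(X)\cup E(Y)$.

There are polynomially many moves, and each touches between 1 and $T$ items. Two moves *conflict* if they touch a common item. Moves without conflicts can be executed together, and their effects add up.

Let $\Delta_\tau$ and $d_\tau$ be the changes in $z$ and in $|E(A)|$ caused by the move $\tau$. Let $\Xi$ be the polytope of nonnegative weights $\xi$ on the moves for which the moves touching any one item have total weight at most 1. Note that $\sum_\tau\xi_\tau\le2m$ on $\Xi$. For any weights $\xi$, define the convex function

$$F(\xi)=\Psi\Big(z(\Pi)+\sum_\tau\xi_\tau\Delta_\tau\Big)+\lambda\Big(|E(A)|+\sum_\tau\xi_\tau d_\tau\Big).$$

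Then $F(0)=\Phi(\Pi)$. A move changes $s$ by norm at most $4T$, and each of $c$, $w$, $|E(A)|$ by at most $T$. Hence changing one weight by $x$ changes $F$ by at most $L|x|$, where $L=7\Lambda T$. We also use the constants

$$\kappa=\frac1{6000},\qquad \eta=\frac{\kappa}{38000\,\Lambda T},\qquad \theta=\frac{\eta}{8LT}.$$

**Statement of the algorithm.** Begin with $A=\emptyset$, empty slots, and arbitrary options for the requests. While $\Psi>m/7$, perform the following round.

1. Find $\xi\in\Xi$ which minimizes $F$. This is a linear program of polynomial size.
2. Number the moves $1,\dots,Q$, take a prime $P$ with $Q<P\le2Q$, and let $\pi_\tau=\lfloor P\theta\xi_\tau\rfloor/P$.
3. For every pair $\alpha,\beta\in\{0,\dots,P-1\}$, *select* the moves $\tau$ with $(\alpha\tau+\beta)\bmod P<P\pi_\tau$. Execute those selected moves which conflict with no other selected move.
4. Continue from the plan of least potential among these $P^2$ plans. If the potential has dropped by less than $\theta\eta m/2$, abandon the current guess.

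When $\Psi\le m/7$, apply Lemma 1. Step 3 is the usual derandomization by pairwise independence [19].

**Analysis.** The *gain* of a move $\tau$ under a price vector $g$ is $-(g\cdot\Delta_\tau+\lambda d_\tau)$. The next lemma says that prices which certify that a plan is poor also reveal many good moves.

**Lemma 5** *If a plan $\Pi$ and a price vector $g$ satisfy $g\cdot(z(\Pi)-z_0)>\frac m7-\frac m{1000}$, then there is a conflict-free family of moves with total gain at least $\eta m$.*

**Proof.** Take a maximal conflict-free family of moves, each of gain more than $\kappa$. *Mark* the items which they touch, and let $M$ be the number of marked items. A move which touches no marked item has gain at most $\kappa$. If $M>m/(38000\Lambda)$, the total gain is at least $\kappa M/T\ge\eta m$. We assume that $M\le m/(38000\Lambda)$ and reach a contradiction.

For an item $i$, let $y_i$ be the minimum of $g\cdot z(\omega)$ over its options. Since $g_c+g_w\le\Lambda$, every option has $-\Lambda\le g\cdot z(\omega)\le2\Lambda$. Define the value of a short cycle $S$ by

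$$\mathrm{val}(S)=\sum_{e\in S}y_e-g_w.$$

We claim that

$$-8\Lambda\le\mathrm{val}(S)\le1.\tag{5}$$

The lower bound is immediate. For the upper bound, traverse $S$ from one of its endpoints $v$, beginning with credit $n$. The vectors of the resulting options sum to $-1$ in the coordinates $(v,b)$, and to zero elsewhere. Hence $\sum_{e\in S}y_e\le\sum_b|g_{v,b}|\le g_c+g_w$, and $g_c\le1$.

Let $O$ be the family of all short cycles of the optimal solution, and let $\Pi^*$ be the plan given by Lemma 2. Every other cycle of that solution has at least eight requests, so

$$g\cdot(z(\Pi^*)-z_0)\le\Psi(z(\Pi^*))=CY-|O|\le\lambda\,(m-|E(O)|).$$

The option of an unmarked item $i$ in $\Pi$ has price at most $y_i+\kappa$, and that of a marked item has price at most $y_i+3\Lambda$. With sums over all items, we get

$$g\cdot z(\Pi)\le\sum_iy_i-\mathrm{val}(A)+2\kappa m+3\Lambda M,\qquad g\cdot z(\Pi^*)\ge\sum_iy_i-\mathrm{val}(O).$$

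Consequently,

$$g\cdot(z(\Pi)-z_0)\le\lambda\,(m-|E(O)|)+\mathrm{val}(O)-\mathrm{val}(A)+2\kappa m+3\Lambda M.\tag{6}$$

Let $A'$ consist of the cycles of $A$ with no marked request. Let $O'$ consist of the cycles of $O$ which have no marked request and meet no cycle of $A\setminus A'$. Then $|A\setminus A'|\le M$ and $|O\setminus O'|\le8M$, so (5) gives

$$\mathrm{val}(O)-\mathrm{val}(A)\le\mathrm{val}(O')-\mathrm{val}(A')+16\Lambda M.\tag{7}$$

Write $f(S)=\mathrm{val}(S)-\lambda|S|$. A move which inserts $X$, removes $Y$, and gives the released requests their cheapest options has gain at least $f(X)-f(Y)$. Taking $X=\emptyset$ shows that $f(a)\ge-\kappa$ for $a\in A'$. Taking $Y=N(X)$ shows that $f(X)\le f(N(X))+\kappa$ for all nonempty $X\subseteq O'$ with $|X|\le36^{1000}$.

Set $u(o)=f(o)-\kappa$ on $O'$, and $u(a)=\max\{0,f(a)\}\le f(a)+\kappa$ on $A'$. By (5), and since $7\lambda<1$, the assumptions of Lemma 4 hold with $R=1000$. As $|O'|+|A'|\le m$, we obtain

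$$\mathrm{val}(O')-\mathrm{val}(A')\le\lambda|E(O)|+\kappa m+\frac m{1000}.$$

Together with (6) and (7), this yields

$$g\cdot(z(\Pi)-z_0)\le\lambda m+\frac m{1000}+3\kappa m+19\Lambda M\le\lambda m+\frac m{500}.$$

Since $\frac17-\lambda=\frac1{252}>\frac3{1000}$, this contradicts the assumption of the lemma. ■

The function $\Psi$ is not smooth, so a single move of positive gain need not reduce the potential. This is why many moves are executed at once. The next lemma bounds the error of doing so, and it is the source of the requirement $m\ge Cn$. Let $\Delta^s_\tau$ denote the $s$-part of $\Delta_\tau$.

**Lemma 6** *Let $\chi_\tau$ be pairwise independent 0–1 random variables whose vector of means $\pi$ lies in $\Xi$. For every integer $B\ge1$,*

$$\mathbb E\,\Big\|\sum_\tau(\chi_\tau-\pi_\tau)\Delta^s_\tau\Big\|=O\big(m\sqrt{T/B}+n(B+T)\big).$$

**Proof.** For each item that it touches, a move removes at most one option and adds at most one. Thus $\Delta^s_\tau$ is a sum of signed *terms*, at most four for each touched item, where a term is one arrival or one departure. Give each term of $\tau$ the weight $\pi_\tau$. The total weight is at most $8m$.

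List the terms at each vertex by decreasing credit. Cut the list into blocks of weight in $[B,B+1)$, where the last block may be lighter. There are at most $8m/B+n$ blocks in all. For a block $J$, let $Z_J$ and $Z'_J$ be the sums of $\chi_\tau-\pi_\tau$ over its terms, with and without their signs. A move has at most $4T$ terms, so both sums have variance at most $4T(B+1)$.

Each coordinate $(v,b)$ is a sum over some whole blocks and a part of one block $J$. That part contributes at most $|Z'_J|+2(B+1)$ in absolute value. The norm is therefore at most $\sum_J(|Z_J|+|Z'_J|)+2(B+1)n$. Its expectation is at most $2(8m/B+n)\sqrt{4T(B+1)}+2(B+1)n$. ■

**Lemma 7** *There is a constant $C_\varepsilon$ such that, if $m\ge C_\varepsilon n$, Algorithm SWAP runs in polynomial time and, for the correct guess, returns a solution of cost at most $\mathrm{OPT}(W)+m/7$ with at most $W+m/(7\Lambda)$ wavelengths.*

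**Proof.** Consider a round, so that $\Psi(z(\Pi))>m/7$. By (4) and the minimax theorem,

$$\min_{\xi\in\Xi}F(\xi)=\max_g\ \min_{\xi\in\Xi}\Big[g\cdot(z(\Pi)-z_0)+\lambda|E(A)|+\sum_\tau\xi_\tau(g\cdot\Delta_\tau+\lambda d_\tau)\Big].$$

If $g\cdot(z(\Pi)-z_0)\le\frac m7-\frac m{1000}$, then $\xi=0$ makes the bracket at most $\Phi(\Pi)-\frac m{1000}\le\Phi(\Pi)-\eta m$. Otherwise, the indicator vector of the family from Lemma 5 makes it at most $\Phi(\Pi)-\eta m$. So step 1 finds $\xi$ with $F(\xi)\le\Phi(\Pi)-\eta m$. By convexity, and since step 2 changes the weights by less than 1 in total,

$$F(\pi)\le F(\theta\xi)+L\le\Phi(\Pi)-\theta\eta m+L.$$

Choose $\alpha$ and $\beta$ uniformly at random. The indicators $\chi_\tau$ of the selected moves are pairwise independent, with means $\pi_\tau$. The moves in conflict with a given move have total $\pi$-weight at most $T\theta$. Hence the expected number of moves which are selected but not executed is at most $2T\theta^2m$. Dropping them raises $F$ by at most $2LT\theta^2m=\theta\eta m/4$ in expectation.

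It remains to compare $F(\chi)$ with $F(\pi)$. The total change in each of $c$, $w$ and $|E(A)|$ has variance at most $2mT^2$. With Lemma 6, this gives

$$\mathbb E\,|F(\chi)-F(\pi)|=O\Big(\Lambda\big(m\sqrt{T/B}+n(B+T)+T\sqrt m\big)\Big).$$

Choose first $B$ and then $C_\varepsilon$ large enough that this quantity plus $L$ is at most $\theta\eta m/4$. The expected potential of the new plan is then at most $\Phi(\Pi)-\theta\eta m/2$. Some pair $(\alpha,\beta)$ does at least as well, so the correct guess is never abandoned.

For every guess, the initial potential is at most $\Lambda m$, and the potential is positive whenever a round begins. There are therefore $O(\Lambda/(\theta\eta))$ rounds. For the correct guess, the loop ends with $\Psi\le m/7$, which gives both bounds. ■

### 2.5 Bounding the cost of the combined algorithm

If $m\ge8W$, we run ROUND. Otherwise, we run SWAP for all guesses, and return the cheapest of its solutions which have at most $(1+\varepsilon)W$ wavelengths.

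**Theorem 8** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a deterministic polynomial time algorithm with the following guarantee. Given an instance of the arc version or the chord version with $m\ge C_\varepsilon n$, and an admissible $W$, it returns a solution with at most $(1+\varepsilon)W+O(n\log n)$ wavelengths and cost at most*

$$\mathrm{OPT}(W)+\frac m7\le\frac87\,\mathrm{OPT}(W).$$

**Proof.** If $m\ge8W$, then $CY\le W\le m/8$. For a large enough $C_\varepsilon$, the term $O(D)$ in Theorem 3 is at most $m/56$, and that theorem gives both bounds. If $m<8W$, we use Lemma 7 and the inequality $m/(7\Lambda)\le\varepsilon W$. Finally, $\mathrm{OPT}(W)\ge m$. ■

**Corollary 9** *There are an absolute constant $C$ and a deterministic polynomial time algorithm for both versions whose cost is at most $\frac87\mathrm{OPT}$ if $m\ge Cn$, and at most $\frac87\mathrm{OPT}+O(n)$ on every input.*

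**Proof.** Apply Theorem 8 with $\varepsilon=1$ and $W=m$. If $m<Cn$, every solution has cost at most $2m=O(n)$. ■

## 3 Lower bounds

Hardness of ADM minimization is derived from triangle packing in [2]. We need a gap version in which the positive instances decompose completely, and which also tolerates the two-chord cycles of the chord version. The gadget below is in the style of the timetable reduction of Even, Itai and Shamir [11].

Call a multigraph with parts $V_1,V_2,V_3$ *balanced* if every edge joins two different parts, and every vertex has equally many edges to each of the other two parts. A *digon* is a pair of parallel edges.

**Lemma 10** *For some $\gamma>0$, it is NP-hard to distinguish the following two cases for a balanced multigraph $G$.*

*(yes) The edges of $G$ can be partitioned into triangles.*

*(no) Every family of edge-disjoint triangles and digons misses at least a fraction $\gamma$ of the edges.*

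**Proof.** Consider formulas in which every clause has three distinct variables and every variable occurs five times. Feige [12] showed that it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates a fixed positive fraction of the clauses.

For a variable $x$, take a cycle $x_0,\dots,x_{19}$, with the even vertices in $V_2$ and the odd ones in $V_3$. Join all of them to a *hub* $x\in V_1$. The perfect matching $\{x_{2j}x_{2j+1}\}$ of this cycle stands for *true*, and the other perfect matching stands for *false*. Occurrence $i\in\{0,\dots,4\}$ of $x$ gets a *port*, which is the edge $x_{4i+1}x_{4i+2}$ if the occurrence is positive, and $x_{4i}x_{4i+1}$ otherwise. Ports are vertex-disjoint, and a port lies outside the chosen matching exactly when its literal is true.

For a clause $K$ with ports $b_ic_i$, where $b_i\in V_2$, $c_i\in V_3$ and $i=1,2,3$, add a hub $K\in V_1$ and vertices $b_K\in V_2$, $c_K\in V_3$. Add the edges $Kb_i$, $Kc_i$, $b_ic_K$ and $b_Kc_i$ for each $i$, and two copies of each of $Kb_K$ and $Kc_K$. Finally, join a new vertex $h\in V_1$ once to every vertex of $V_2\cup V_3$. The resulting multigraph is balanced, and its size is linear in the number of clauses.

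Given a satisfying assignment, each variable hub forms triangles with its matching. Each clause hub forms a triangle with the port of one true literal, and takes the triangles $Kb_ic_K$ and $Kb_Kc_i$ for the other two literals. By balance, the unused edges between $V_2$ and $V_3$ form a perfect matching, and they form triangles with $h$.

Conversely, fix a family of edge-disjoint triangles and digons, and call a hub *full* if all its edges are covered. The triangles at a full variable hub use one of the two matchings, which defines a value for that variable. The other variables get arbitrary values. At a full clause hub, each of the three edges $Kb_i$ lies in a triangle with $c_i$ or with $c_K$. Only two of these triangles can contain $c_K$, so one of them uses a port. Hence a clause is satisfied if its hub and the hubs of its three variables are full. An uncovered edge meets at most one hub, and a hub affects at most five clauses. The gap follows. ■

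**Theorem 11** *There is a constant $\alpha>1$ such that, for every $\delta>0$, each of the following tasks is NP-hard.*

1. *Approximating $\mathrm{OPT}$ within a factor $\alpha$ on inputs with $m\ge n^{2-\delta}$, in either version.*
2. *Finding a solution with at most $W+n^{1-\delta}$ wavelengths for a given admissible $W$, in either version.*
3. *Finding a solution of cost at most $\mathrm{OPT}+n^{1-\delta}$ in the arc version, on inputs which admit no cycle.*

**Proof.** A tripartite multigraph defines an instance as follows. Place $V_1,V_2,V_3$ on three consecutive sectors of the ring. The edges become chords, or arcs directed *forward*, that is, $V_1\to V_2\to V_3\to V_1$. There are three links between sectors. A forward route uses one of them, and a reversed route uses two. So a wavelength has at most three requests, and if it has three, they are all routed forward. The cycles are the triangles and, for chords, also the digons.

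Let $G$ be given by Lemma 10, with vertices $1,\dots,n_0$, where $n_0$ may be assumed large.

*Part 1.* We pack many copies of $G$ by the construction of Behrend [5] and Ruzsa and Szemerédi [20] (see also [1]). Fix a large constant $d$, and let $q=n_0^d$. Write $[q]=\{1,\dots,q\}$. By the pigeonhole principle, some set $S\subseteq[q]^d$ of at least $q^{d-2}/d$ points lies on a sphere centered at the origin.

Take the vertex set $V(G)\times[2n_0q]^d$, partitioned by the first coordinate. For every $x\in[n_0q]^d$ and $y\in S$, insert a copy of $G$ in which $i$ is mapped to $(i,x+iy)$. Two vertices of a copy determine $x$ and $y$, so every digon lies in one copy.

A triangle with first coordinates $i<j<k$ gives an equation $(j-i)y_1+(k-j)y_2=(k-i)y_3$ with $y_1,y_2,y_3\in S$. Strict convexity forces $y_1=y_2=y_3$, and so the triangle also lies in one copy. We have $n\le2^dq^{d+2}$ and $m\ge q^{2d-2}/d$, which gives $m\ge n^{2-\delta}$ for a suitable $d$.

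In the yes case, $\mathrm{OPT}=m$. In the no case, at least $\gamma m$ requests lie in chains, each of which has at most three requests. Hence $\mathrm{OPT}\ge(1+\gamma/3)m$.

*Part 2.* Take $k$ vertex-disjoint copies of $G$, and arrange them in the order $1,\dots,k$ within each sector. In a wavelength with three requests, each arc ends no later than the next one begins, cyclically. The three requests therefore belong to the same copy.

In the yes case, $W=m/3$ is admissible. For the no case, consider one copy on the ring formed by its own vertices. By balance, every link is used by exactly one third of the forward arcs of this copy. If these arcs were partitioned into wavelengths of three, every such wavelength would use every link, and would be a triangle. This is impossible, so every copy has a request on a wavelength with at most two requests.

There are thus at least $k/2$ wavelengths with at most two requests, and at least $m/3+k/6$ wavelengths in all. Since $n=kn_0$, a large constant power $k$ of $n_0$ gives $k/6>(2n)^{1-\delta}$.

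*Part 3.* In the arc instance of Part 2, insert a new vertex $a^-$ immediately before each $a\in V_1$, and let the arcs which entered $a$ end at $a^-$ instead. The number of vertices at most doubles, and the same pairs of arcs intersect as before. No arc leaves $a^-$, so there is no cycle.

In the yes case, the triangles become $m/3$ chains. In the no case, the chains of any solution can serve as wavelengths for the instance of Part 2, so there are at least $m/3+k/6$ of them. The two optimal costs differ by at least $k/6$. ■

## 4 Conclusion

Once a ring has sufficiently many requests per vertex, the arc version and the chord version admit the same ratio $\frac87$, and local search is useful for both. When, in addition, the number of wavelengths is much larger than $n\log n$, this ratio is attained while exceeding the wavelength budget by an arbitrarily small fraction.

Two questions remain. The first is whether the additive $O(n)$ in Corollary 9 can be removed, since our rounding may lose a constant fraction of the cost at vertices of small degree. The second is the exact approximability of dense inputs, which by Corollary 9 and Theorem 11 is a constant in $(1,\frac87]$, unless P = NP. Stronger set packing algorithms cannot simply be substituted for Lemma 4, because the value of a cycle changes with the packing.
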